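# On the Price of Slicing Points That Are Not in General Position

Claude

*Autonomous unpublished manuscript*

How many hidden units does a perceptron need when its inputs are not in general position? Baum realized any dichotomy of $N$ points in general position in $d$ dimensions by enclosing one class in $O(\lceil N/d\rceil)$ slices, each made from two parallel threshold units. For an arbitrary finite set the natural substitute for $N/d$ is the least number $A$ of affinely independent sets that cover it. It is shown here that $O(A\log A\log\log A)$ slices always suffice, whatever the number of points and the dimension. Dichotomies of binary vectors are constructed that require this many slices, up to a constant factor. The upper bound comes from a partition of the set into affinely independent parts whose affine hulls contain no further points of the set. The matching lower bound applies only to nets that compute a union of slices or its complement. With unrestricted output weights, $O(A\log A)$ threshold units suffice. On every set, a one-hidden-layer net capable of all dichotomies has $\Omega(A/\log A)$ units.

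## 1. INTRODUCTION

Cover (1965) counted the dichotomies that a single threshold unit can realize. With one hidden layer, $N-1$ units realize any dichotomy of any $N$ points (Nilsson, 1965; Huang and Huang, 1991). Baum (1988) reduced this to about $N/d$ for points in general position in $\mathbb R^d$. He passes a hyperplane through $d$ points of one class, thickens it slightly, and repeats. General position ensures that no hyperplane meets the other class.

Baum also pointed out that his argument is unavailable for binary inputs, since no $2d+1$ corners of the $d$-cube are in general position. For these he fell back on $N$ units. This paper determines, up to a constant factor, the worst-case cost of his construction when general position is dropped.

The definitions are as follows. A threshold unit outputs $\theta(w\cdot x-\alpha)$, where $\theta(t)=1$ for $t\ge0$ and $\theta(t)=-1$ otherwise. A *slice* is a set $\{x:\alpha\le w\cdot x<\beta\}$ with $\alpha<\beta$. It may be of any thickness. The difference $\theta(w\cdot x-\alpha)-\theta(w\cdot x-\beta)$ is 2 on the slice and 0 elsewhere. Thus $2G$ hidden units with fixed output weights $\pm1$ can recognize a union of $G$ slices, or its complement. I call this architecture, which is Baum's, a *slice net*.

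The *rank* $r(T)$ of a finite point set $T$ is one more than the dimension of its affine hull. The *arboricity* of a finite set $S$ is

$$A(S)=\max_{\emptyset\ne T\subseteq S}\left\lceil \frac{|T|}{r(T)}\right\rceil .$$

It equals the least number of affinely independent sets covering $S$ (Edmonds, 1965). In general position $A(S)=\lceil N/(d+1)\rceil$, so Baum's net has $O(A(S))$ slices. The maximum over subsets is needed because many points crowded into a small subspace are hard to classify, however large the ambient dimension. Logarithms are to base 2 unless written $\ln$.

One might expect $O(A(S))$ slices to suffice always. My main result is that the correct order is slightly larger. Let $\sigma(k)$ be the least number of slices sufficient for every dichotomy of every finite set of arboricity at most $k$, in every dimension. Then, as $k\to\infty$,

$$\sigma(k)=\Theta(k\log k\log\log k),$$

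and the same holds if only subsets of hypercubes are admitted.

Later work on memorization has mostly kept general position or added layers. Bubeck *et al.* (2020) fitted real labels on points in general position with $4\lceil N/d\rceil$ rectified linear units. Vershynin (2020) and Rajput *et al.* (2021) replaced general position by a lower bound on distances, using deeper threshold nets. The latter authors remark that a direct extension of Baum's method to degenerate sets gives only a linear number of units. Dirksen *et al.* (2023) bounded the size of two-hidden-layer nets in terms of the metric geometry of the two classes. I know of no published bound for one hidden layer that holds for all sets and is nearly linear in $A(S)$.

The geometric object behind the upper bound is an affinely independent subset of $S$ whose hull contains no other point of $S$. In matroid theory it is called an independent flat. Bonnice and Edelstein (1967) showed that a real point set of rank $2m-1$ has an independent flat of size $m$. Related existence results are due to Nelson and Norin (2019) and Geelen and Kroeker (2022). Repeated use of such results does not partition $S$ into independent flats, because a flat of the remaining points need not be a flat of $S$. For graphs, the corresponding covering problem was studied by Axenovich *et al.* (2019) under the name weak induced arboricity.

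Section 2 constructs the hard dichotomies, and Section 3 proves the matching upper bound. Section 4 applies the counting method of Cover and Baum to show that, on every set, no one-hidden-layer net capable of all dichotomies improves on the upper bound by more than a power of $\log A(S)$. Section 5 removes the factor $\log\log k$ by allowing output weights of several magnitudes, and treats real valued functions.

## 2. AN OBSTRUCTION ON THE HYPERCUBE

The example is assembled from blocks of at most $k$ points. Among many copies of a block, some must be sliced in the same way. The slices used on them then give nearly equal weights to the coordinates that distinguish the copies. A new block built on these coordinates cannot use any of those slices, and so forces fresh ones.

The shape of a block comes from the following lemma. For $D\subset\mathbb Z^\Delta$, let $\partial D$ be the set of points obtained from a point of $D$ by changing one coordinate by $\pm1$.

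**LEMMA 1.** *Let $k$ be sufficiently large and let $\Delta$ be an integer with $\log^2k\le\Delta\le k^{1/4}/2$. There is a set $D_\Delta\subset\mathbb Z^\Delta$, disjoint from $\partial D_\Delta$, such that*

$$|D_\Delta|+|\partial D_\Delta|\le k,\qquad |D_\Delta|\ge\frac{k\log k}{40\,\Delta\log(2\Delta)}.$$

*Proof.* Put $t=\lfloor \log k/(2\log(2\Delta))\rfloor$. Then $t\ge2$, $t\ge\log k/(4\log(2\Delta))$, and $t^2\le\Delta$. Let $D$ consist of the vectors in $\{0,\pm1\}^\Delta$ with exactly $t$ nonzero entries. Its size is $n=2^t\binom\Delta t\le\sqrt k$. Points of $\partial D$ have $\ell_1$ norm $t\pm1$, so they lie outside $D$.

Changing a nonzero entry produces at most $2tn$ points. Changing a zero entry produces $2^{t+1}\binom{\Delta}{t+1}\le2\Delta n/t$ points. Hence

$$p:=|D|+|\partial D|\le(1+2t+2\Delta/t)\,n\le5\Delta n/t\le k.$$

Let $D_\Delta$ be the union of $\lfloor k/p\rfloor$ widely separated translates of $D$. Its size is at least $kn/(2p)\ge kt/(10\Delta)$. Q.E.D.

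**THEOREM 1.** *There is a constant $c>0$ such that, for every sufficiently large integer $k$, some subset $S$ of a hypercube has $A(S)\le k$ and has a dichotomy that no slice net with fewer than $c\,k\log k\log\log k$ slices realizes.*

*Proof.* Put $\Delta_0=\lceil\log^2k\rceil$, $\Delta_1=\lfloor k^{1/4}/2\rfloor$, and

$$G=\sum_{\Delta=\Delta_0}^{\Delta_1}|D_\Delta|.$$

The sum of $1/(\Delta\log(2\Delta))$ over this range is $(\ln2+o(1))\ln\ln k$. By Lemma 1, $G\ge c\,k\log k\log\log k$. I first construct a labeled set whose positive points cannot be covered by fewer than $G$ slices that avoid its negative points.

*The set.* Translate the sets of Lemma 1 so that $D_\Delta\cup\partial D_\Delta\subseteq\{1,\dots,b\}^\Delta$, with one $b$ for all $\Delta$. Put $h=4Gk^2$. By the theorem of Ramsey (1930) there is an $M_0$ such that every coloring of the pairs of an $M_0$-element set with $4^G$ colors has a homogeneous subset of size $bh$. Put $M=G^kM_0$.

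The input coordinates are arranged in levels $1,\dots,\Delta_1+1$. Write $u(v)$ for the unit vector of coordinate $v$. Each of the first $\Delta_0$ levels has $M$ coordinates.

Suppose levels $1,\dots,\Delta$ have been defined, where $\Delta_0\le\Delta\le\Delta_1$. A *frame* is an array of distinct coordinates $v_{i,s}$, for $1\le i\le\Delta$ and $1\le s\le b$, with $v_{i,s}$ in level $i$. It defines an injection

$$\psi(x)=\sum_{i=1}^{\Delta}u(v_{i,x_i}),\qquad x\in\{1,\dots,b\}^\Delta .$$

For each frame create $M$ new coordinates in level $\Delta+1$. For each such coordinate $v$, put into $S$ the *block*

$$\{u(v)+\psi(x):x\in D_\Delta\cup\partial D_\Delta\}.$$

A point of the block is positive if $x\in D_\Delta$ and negative otherwise.

All these points are 0/1 vectors. Each has a 1 in the coordinate of its own block, and its other 1's are in lower levels. The blocks are therefore disjoint, and any selection of at most one point from each block is linearly independent. Since blocks have at most $k$ points, $A(S)\le k$.

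*Regular lists.* Suppose that fewer than $G$ slices cover the positive points and avoid the negative ones. Since $S$ is finite, I may adjust the endpoints and rescale so that slice $j$ is $\{x:w_j\cdot x\in J_j\}$, with $J_j$ a closed interval of length 1. Write $w_j(v)$ for the weight on coordinate $v$.

Call an ordered list of $bh$ distinct coordinates *regular* if, for each $j$, the weights $w_j(v)$ are weakly monotone along the list, and either all their pairwise distances are at most $1/2$ or all exceed $1/2$. In the first case say that slice $j$ is *spent* on the list. Any $M_0$ coordinates contain a regular list. To see this, order them arbitrarily and color a pair $v<v'$ by recording, for each $j$, whether $w_j(v)\le w_j(v')$ and whether $|w_j(v)-w_j(v')|\le1/2$.

I claim that for $\Delta_0\le\Delta\le\Delta_1+1$ there are regular lists $E_1,\dots,E_\Delta$, with $E_i$ in level $i$, such that at least $\sum_{\Delta_0\le i<\Delta}|D_i|$ slices are spent on one or more of them. At $\Delta=\Delta_1+1$ this gives $G$ slices, a contradiction. At $\Delta=\Delta_0$ any regular lists will do. Assume the claim for some $\Delta\le\Delta_1$, and call a slice *fresh* if it is spent on none of $E_1,\dots,E_\Delta$.

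*Choosing a frame.* Cut each $E_i$ into $b$ consecutive runs of length $h$. Choose $v_{i,s}$ uniformly from the $s$th run, all choices being independent. Fix a fresh slice $j$ and distinct $x,x'\in D_\Delta$, say with $x_i\ne x'_i$. The weight $w_j(v_{i,x_i})$ occurs exactly once in $w_j\cdot(\psi(x)-\psi(x'))$. Its $h$ possible values are more than $1/2$ apart. Given the other choices, at most four of them put this difference in $[-1,1]$.

There are fewer than $Gk^2=h/4$ triples $(j,x,x')$. Hence some choice of frame satisfies

$$|w_j\cdot(\psi(x)-\psi(x'))|>1$$

for all of them. Fix this frame. A fresh slice then contains at most one positive point from each of its $M$ blocks.

A slice $j$ that is spent on some $E_i$ contains no positive point of these blocks. Indeed, let $z=u(v)+\psi(x)$ be such a point. Changing $x_i$ by $\pm1$ gives two negative points. By monotonicity, $w_j$ takes a value in $[w_j\cdot z-\frac12,\,w_j\cdot z]$ on one of them and a value in $[w_j\cdot z,\,w_j\cdot z+\frac12]$ on the other. An interval of length 1 containing $w_j\cdot z$ contains one of these two values.

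*Spending more slices.* Assign to each positive point a slice containing it. Each of the $M$ blocks then determines an injection from $D_\Delta$ into the fresh slices. There are at most $G^k$ injections, so $M_0$ blocks determine the same one. Choose a regular list $E_{\Delta+1}$ from their coordinates.

If the common injection sends $x$ to $j$, then $w_j(v)\in J_j-w_j\cdot\psi(x)$ for all $v\in E_{\Delta+1}$. An interval of length 1 cannot hold three numbers more than $1/2$ apart, so $j$ is spent on $E_{\Delta+1}$. Thus $|D_\Delta|$ fresh slices become spent, and the claim follows.

A slice net may also cover the negative class. To exclude this, add a second copy of the construction on new coordinates, with the labels reversed. The argument for $A(S)\le k$ is unchanged, and now either class requires $G$ slices. Q.E.D.

An affine change of coordinates places the example on the $\pm1$ hypercube.

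## 3. SLICING ARBITRARY POINT SETS

Identify a point $x\in\mathbb R^d$ with the vector $(1,x)$, and write $\langle F\rangle$ for linear span. Then no two vectors of $S$ are parallel, and $r(T)=\dim\langle T\rangle$. For an integer $k$, the condition $A(S)\le k$ says that $|S\cap U|\le k\dim U$ for every subspace $U$.

Call $I\subseteq S$ *clean in $S$* if it is an independent flat, that is, if $I$ is independent and $S\cap\langle I\rangle=I$. The goal of this section is the following.

**THEOREM 2.** *Let $k$ be a power of 2. Every finite set $S$ with $A(S)\le k$ can be partitioned into at most*

$$910\,k\log(32k)\ln(2+\log k)$$

*sets that are clean in $S$.*

Three lemmas are needed. Say that $z\in S$ is *clear of* $F\subseteq S$ if

$$S\cap\big(\langle F\cup\{z\}\rangle\setminus\langle F\rangle\big)=\{z\}.$$

In particular this requires $z\notin\langle F\rangle$.

**LEMMA 2.** (a) *If $z$ is clear of $F$, it is clear of every subset of $F$.*

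(b) *Subsets of clean sets are clean. If $I$ is clean and $z$ is clear of $I$, then $I\cup\{z\}$ is clean.*

(c) *If $z$ is clear of $F$ and $y$ is clear of $F\cup\{z\}$, then $z$ is clear of $F\cup\{y\}$.*

*The same statements hold with "outside the span of" for "clear of" and "independent" for "clean."*

*Proof.* For (a), let $F'\subseteq F$. A vector in $\langle F'\cup\{z\}\rangle\setminus\langle F'\rangle$ involves $z$ with a nonzero coefficient, so it lies outside $\langle F\rangle$. Part (b) follows from the definitions. In (c), $y$ and $z$ are independent modulo $\langle F\rangle$, and they are the only points of $S$ in $\langle F\cup\{y,z\}\rangle\setminus\langle F\rangle$. Of the two, only $z$ lies outside $\langle F\cup\{y\}\rangle$. The last assertion is elementary linear algebra. Q.E.D.

For a positive integer $s$, call a finite family of subspaces, with repetitions allowed, *$s$-sparse* if

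$$f(U):=\sum_W\dim(W\cap U)\le s\dim U$$

for every subspace $U$. This is a form of the subspace design condition of Guruswami and Xing (2013). Splitting a member $W\oplus\langle z\rangle$ into $W$ and $\langle z\rangle$ cannot increase $f$.

The next lemma says that the reverse operation is usually safe too. Its proof is a standard uncrossing argument. Bounds of a similar form, with at most $s-1$ refusals per element, occur in recent work on coloring intersections of matroids (arXiv:2612.48690). Invariants of this type have also been used for the secretary problem on linear matroids.

**LEMMA 3.** *Let the line $\langle z\rangle$ be a member of an $s$-sparse family. For all but at most $s-1$ of the other members $W$, one has $z\notin W$, and replacing $W$ and $\langle z\rangle$ by $W+\langle z\rangle$ leaves the family $s$-sparse.*

*Proof.* Call $U$ *tight* if $f(U)=s\dim U$. Every member $W$ satisfies

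$$\dim(W\cap(U+U'))+\dim(W\cap U\cap U')\ge\dim(W\cap U)+\dim(W\cap U').$$

If $U$ and $U'$ are tight, summing over $W$ shows that $U+U'$ is tight and that equality holds for each member. Equality for $\langle z\rangle$ shows that if $U$ and $U'$ both omit $z$, so does $U+U'$. The zero subspace is tight. Hence there is a tight subspace $P$ omitting $z$ that contains every tight subspace omitting $z$.

If $z\in W+P$, then $\dim(W\cap(P+\langle z\rangle))>\dim(W\cap P)$. Since $f(P+\langle z\rangle)-f(P)\le s$, this happens for at most $s$ members, one of which is $\langle z\rangle$.

Take any member $W$ with $z\notin W+P$. The replacement increases $f(U)$ by at most 1, and it can do so only if $z\notin U$ and $z\in W+U$. For sparsity to fail, $U$ would also have to be tight. Then $U\subseteq P$, contrary to the choice of $W$. Q.E.D.

For the next two statements, fix a set $S$ with $A(S)\le k$ and powers of two $a,k$ with $1\le a\le k$. Put

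$$q=k/a,\qquad L=\left\lceil\frac{64\,q\log(32k)}{\log(4q)}\right\rceil .$$

**LEMMA 4.** *Let $T\subseteq S$ have $n$ points, with $A(T)\le a$ and $r(T)\le4n/a$. Let $E_1,\dots,E_L$ be disjoint subsets of $T$ whose union is independent and has $m$ points. Then at most $am+n/4$ points of $T$ are clear of none of the $E_l$.*

*Proof.* Put $S'=S\cap\langle T\rangle$, so that $|S'|\le4qn$. Let $U=\bigoplus_l\langle E_l\rangle$. Divide $S'\setminus U$ into classes according to the subspace $U+\langle y\rangle$. Call a class large if it has more than $K=32k$ points, and small otherwise.

There are at most $4qn/K=n/(8a)$ large classes. Together with $U$ they span a subspace of dimension at most $m+n/(8a)$. This subspace contains at most $am+n/8$ points of $T$.

Now consider a small class and a point $p$ in it. Each point of the class has a unique scalar multiple in $p+U$, and these multiples are distinct. Subtracting $p$ identifies the class with a subset of the product $\langle E_1\rangle\times\dots\times\langle E_L\rangle$.

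Suppose a point $z\in T$ of this class is not clear of $E_l$. Since $z\notin\langle E_l\rangle$, another point of $S$ has the form $\lambda z+w$ with $\lambda\ne0$ and $w\in\langle E_l\rangle$. That point lies in $S'$ and in the same class as $z$. In the product it differs from $z$ in coordinate $l$ only.

Let $D$ be the set of points of $T$ in small classes that are clear of no $E_l$. Apply Lemma 5 of Appendix A to each small class with $\eta=1/(4q)$, and add the results:

$$L\eta\log(1/\eta)\,|D|\le(|D|+\eta|S'|)\log K\le2n\log K .$$

The choice of $L$ gives $L\eta\log(1/\eta)\ge16\log K$. Hence $|D|\le n/8$. Q.E.D.

The main step halves the arboricity of the points still to be covered. It uses an alternating tree with a lexicographic potential, following the method of Haxell (1995).

**PROPOSITION 1.** *Every $R\subseteq S$ with $A(R)\le a$ can be partitioned into $\lfloor a/2\rfloor$ independent sets, possibly empty, and at most*

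$$\frac{910\,k\log(32k)}{\log(4k/a)}$$

*sets that are clean in $S$.*

*Proof.* Use $\lfloor a/2\rfloor$ *plain* colors, and $14a$ *groups* of $L$ *strict* colors each. Since $L\le65q\log(32k)/\log(4q)$, the number of strict colors is within the stated bound.

In a partial coloring of $R$, the class $C_j$ of a plain color must be independent, and that of a strict color must be clean in $S$. For plain $j$, say that $z$ *fits $F$ in color $j$* if $z\notin\langle F\rangle$. For strict $j$, use this phrase if $z$ is clear of $F$. Lemma 2 applies to both notions.

A *state* consists of a partial coloring, an uncolored point $x_0\in R$, and a sequence of *requests* $(z_i,j_i,Y_i)$, $1\le i\le t$, where $t\ge0$. Informally, $z_i$ can take color $j_i$ once the points of $Y_i$ have left it. Three conditions are imposed.

1. The sets $Y_i\subseteq C_{j_i}$ are disjoint, and are nonempty for $i<t$. Also $z_i\in\{x_0\}\cup Y_1\cup\dots\cup Y_{i-1}$.

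2. In color $j_i$, the point $z_i$ fits
$$F_i=(C_{j_i}\setminus Y_i)\cup\{z_h:h<i,\ j_h=j_i\}.$$

3. For each group $g$, form a list $B_g$ of the points having a color in $g$, followed by $z_i$ for each request with $j_i$ in $g$. Each list is linearly independent, and in particular has no repetitions. Each $z\in R$ occurs in $\mu(z)\le3$ lists. The family consisting of all the $\langle B_g\rangle$, together with $3-\mu(z)$ copies of $\langle z\rangle$ for each $z\in R$, is $3a$-sparse.

Condition 3 survives deletion of entries from the lists, since this only splits members of the family.

Call a partial coloring *admissible* if condition 3 holds with no requests. The empty coloring is admissible because $A(R)\le a$. Take an admissible coloring with as many colored points as possible, and suppose that it leaves some $x_0$ uncolored.

Among the states with this $x_0$ and the same set of colored points, choose one whose *signature*

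$$(|Y_1|,\dots,|Y_t|,\infty)$$

is lexicographically least. There are only finitely many signatures, by condition 1. I derive a contradiction in each of two cases.

*Case 1: $t\ge1$ and $Y_t$ is empty.* Write $z=z_t$ and $j=j_t$. By condition 2 and Lemma 2, $z\notin C_j$ and $C_j\cup\{z\}$ is a permissible color class.

If $z=x_0$, give it color $j$ and discard all requests. Apart from order, the lists can only lose entries. The result is an admissible coloring of more points, a contradiction.

Otherwise $z\in Y_i$ for some $i<t$. Recolor $z$ with $j$, remove it from $Y_i$, and discard the requests after the $i$th. Condition 1 still holds. So does condition 3, since again the lists can only lose entries.

To check condition 2, let $h\le i$. If $j_h\ne j$, the set $F_h$ does not grow. If $j_h=j$, it gains the point $z$. But before the change $z$ fitted $F_t\supseteq F_h\cup\{z_h\}$. By Lemma 2(a) and (c), $z_h$ therefore fits $F_h\cup\{z\}$. This is a state with a smaller signature, a contradiction.

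*Case 2: every $Y_i$ is nonempty.* Put

$$T=\{x_0\}\cup Y_1\cup\dots\cup Y_t,\qquad n=|T|>t.$$

For each color $j$ let $E_j=(C_j\cap T)\cup\{z_i:j_i=j\}$. These are subsets of $T$, and

$$\sum_j|E_j|\le(n-1)+t<2n. \tag{1}$$

If some $z\in T$ fits $E_j$ in color $j$, appending the request $(z,j,C_j\setminus T)$ preserves conditions 1 and 2 and lowers the signature. Every such request must therefore violate condition 3.

Requests for plain colors do not affect condition 3. Hence $T\subseteq\langle E_j\rangle$ for each plain $j$. If $a\ge2$, inequality (1) gives $r(T)\le4n/a$. If $a=1$ this bound is trivial.

Call a pair $(z,g)$, with $z\in T$ and $g$ a group, *blocked* if $z$ is clear of none of the sets $E_j$ with $j$ in $g$. By condition 3, these $L$ sets are disjoint and have an independent union. Apply Lemma 4 to each group and use (1). The number of blocked pairs is less than

$$2an+14a\cdot\frac n4=\frac{11an}{2}.$$

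On the other hand, a point with $\mu(z)=3$ has made at least two requests. There are at most $t/2<n/2$ such points. So for more than $n/2$ points $z\in T$, a spare copy of $\langle z\rangle$ belongs to the family in condition 3.

By Lemma 3, each of these points has at least $14a-3a=11a$ groups $g$ such that adding it to $B_g$ preserves condition 3. Every such pair must be blocked, or a request could be appended. This gives more than $11an/2$ blocked pairs, a contradiction.

It follows that all of $R$ can be colored. Q.E.D.

*Proof of Theorem 2.* Start with $R_0=S$. For $i=0,\dots,\log k$, apply Proposition 1 to $R_i$ with $a=k/2^i$, and let $R_{i+1}$ be the union of the plain classes. This union has arboricity at most $a/2$, and it is empty at the last step. The total number of clean sets is at most

$$910\,k\log(32k)\sum_{i=0}^{\log k}\frac1{i+2}\le910\,k\log(32k)\ln(2+\log k).$$

Q.E.D.

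The proof applies unchanged to pairwise nonparallel nonzero vectors over any field.

**COROLLARY 1.** *As $k\to\infty$, $\sigma(k)=\Theta(k\log k\log\log k)$. The same holds when the inputs are restricted to binary vectors. This is also the worst-case order of the number of independent flats needed to partition a real point set of arboricity at most $k$.*

*Proof.* Take a partition of $S$ into clean sets and intersect each part with the positive class. The resulting sets are clean. For each nonempty one, $I$, choose an affine function $\ell$ that vanishes on $I$ and nowhere else on $S$. This is possible because each point of $S\setminus I$ excludes only a proper subspace of the functions vanishing on $I$. For small $\varepsilon>0$ the slice $-\varepsilon\le\ell<\varepsilon$ meets $S$ exactly in $I$.

Thus any dichotomy needs at most as many slices as the partition has parts. Theorem 2, with $k$ rounded up to a power of 2, gives the upper bounds. Theorem 1 gives the lower bounds. Q.E.D.

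As in Baum's net, the output weights do not depend on the dichotomy. Here the underlying partition does not depend on it either.

## 4. COMPARISON WITH THE COUNTING BOUND

Theorem 1 concerns one architecture and specially built sets. A weaker bound holds for all one-hidden-layer nets and all sets. It is Baum's count applied to the densest subset.

**PROPOSITION 2.** *Let $S$ be a nonempty finite set and $A=A(S)$. If one hidden layer of $G$ threshold units, with arbitrary real weights, can realize every dichotomy of $S$, then*

$$G+1\ge \frac{A}{24\log(3A)}.$$

*Proof.* Choose $T\subseteq S$, of size $n$ and rank $r$, maximizing $n/r$. Then $A/2\le n/r\le A$. If $G+1>n/12$ the claim is immediate, so assume otherwise.

By Cover (1965), $n$ points of rank at most $m\le n$ have at most $2\sum_{i<m}\binom{n-1}{i}\le(3n/m)^m$ linearly separable dichotomies. Apply this to each hidden unit, and then to the output unit:

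$$2^n\le(3n/r)^{rG}\left(\frac{3n}{G+1}\right)^{G+1}\le(3A)^{rG}\,36^{n/12}\le(3A)^{rG}\,2^{n/2}.$$

Hence $G\ge n/(2r\log(3A))$. Q.E.D.

On every set, then, the bound of Corollary 1 is within a factor $O(\log^2A\log\log A)$ of the smallest hidden layer capable of all dichotomies. This factor involves neither $N$ nor $d$.

For symmetric sets the arboricity is easy to find.

**COROLLARY 2.** *Suppose a group of affine maps acts transitively on a set $S$ of $N$ points. Then $A(S)=\lceil N/r(S)\rceil$, and Corollary 1 and Proposition 2 apply with this value.*

*Proof.* The group induces a finite group of permutations of $S$. Apply a uniformly random one to a fixed affine basis. The image meets a given $T$ in $|T|\,r(S)/N$ points on average, and never in more than $r(T)$ points. Thus $|T|/r(T)\le N/r(S)$. Q.E.D.

For example, let $S$ be the $N$ words, written in $\pm1$ form, of a binary linear code of length $d$ with no constant or repeated coordinate. Multiplication by codewords acts transitively. The coordinates are distinct nontrivial characters of the code, so $r(S)=d+1$. Hence $A(S)=\lceil N/(d+1)\rceil$, exactly as in general position, and Baum's bound holds for these sets up to logarithmic factors in $N/d$.

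## 5. GRADED OUTPUT WEIGHTS AND REAL VALUED FUNCTIONS

The factor $\log\log k$ in Theorem 2 arises because sets chosen at late stages must avoid the points covered earlier. This requirement disappears if the earlier stages can overrule the later ones.

**THEOREM 3.** *Let $k$ be a power of 2 and let $S$ be a finite set with $A(S)\le k$.*

(a) *Every dichotomy of $S$ is realized by one hidden layer of at most $3640\,k\log(32k)$ threshold units, whose output weights take at most $2(1+\log k)$ values.*

(b) *Every function $S\to\mathbb R$ is realized exactly by one hidden layer of at most $3640\,k\log(32k)$ rectified linear units and a linear output unit.*

*Proof.* Put $R_0=S$. At stage $i$, apply Proposition 1 with both $S$ and $R$ replaced by $R_i$, and both $k$ and $a$ replaced by $k/2^i$. Let $R_{i+1}$ be the union of the plain classes. Then $R_i\setminus R_{i+1}$ is partitioned into at most $455\,(k/2^i)\log(32k)$ sets that are clean in $R_i$. Over the stages $i=0,\dots,\log k$ there are fewer than $910\,k\log(32k)$ sets.

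(a) Split each set into its positive and negative parts. Enclose each nonempty part from stage $i$ in a slice containing no other point of $R_i$. Let $Q$ exceed the total number of slices. Give the indicator of this slice the weight $\pm2Q^{-i}$, with the sign of its label. The two units forming it then have output weights $\pm Q^{-i}$.

A point of $R_i\setminus R_{i+1}$ lies in no slice of an earlier stage, in exactly one slice of stage $i$, and in fewer than $Q$ slices of later stages. The weighted sum therefore has the correct sign. Each clean set has used at most four units.

(b) I use the four-unit device of Bubeck *et al.* (2020). Let $I$ be one of the sets from stage $i$. Choose an affine function $\ell$ with $\ell=0$ on $I$ and $|\ell|\ge2$ on $R_i\setminus I$. Since $I$ is independent, an affine function $g$ can take any prescribed values on it. Choose $\varepsilon>0$ with $|\varepsilon g|\le1$ on $S$. With $\rho(t)=\max(t,0)$, the function

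$$\varepsilon^{-1}\big[\rho(\ell+1+\varepsilon g)-\rho(\ell+1)-\rho(\ell-1+\varepsilon g)+\rho(\ell-1)\big]$$

equals $g$ on $I$ and vanishes on $R_i\setminus I$.

Treat the stages in reverse order, and choose each $g$ to cancel the error remaining on its set $I$. No value already corrected is disturbed. Q.E.D.

Part (b) is within a factor $O(\log A(S))$ of the best possible on every set. On a subset $T$, a rectified linear unit has $r(T)$ real parameters once its output weight is scaled to $\pm1$. The values of a net with $G$ units are thus given by finitely many Lipschitz maps of $G\,r(T)+1$ parameters. They can fill $\mathbb R^T$ only if $G\,r(T)+1\ge|T|$. So $G\ge A(S)-1$ is necessary.

## 6. SUMMARY

Baum's construction uses $O(A)$ slices on a set of arboricity $A$ in general position. Without general position the worst-case number is $\Theta(A\log A\log\log A)$, and binary vectors already attain it. The two bounds arise from the same geometry. Lemma 1 builds small product sets in which many points have a neighbor in every direction, and Lemma 5 limits the number of such points.

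For unrestricted one-hidden-layer threshold nets, the number of units needed for all dichotomies of any given set lies between constant multiples of $A/\log A$ and $A\log A$. Whether $O(A)$ units always suffice for these nets is not settled here.

Two other questions remain. The sets of Theorem 1 are enormous as functions of $A$, and I do not know how small such examples can be. The proof of Proposition 1 gives a finite recoloring procedure, but I have not shown that it runs in polynomial time.

## APPENDIX A

This appendix proves the isoperimetric estimate used in Lemma 4. It is the inequality of Han (1978) applied to a nonuniform distribution.

**LEMMA 5.** *Let $P$ be a nonempty set of at most $K$ points in a product of $L$ sets. Let $D\subseteq P$, and suppose that for every $x\in D$ and every $l$ some other point of $P$ differs from $x$ in coordinate $l$ only. Then for $0<\eta\le1/4$,*

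$$L\eta\log(1/\eta)\,|D|\le(|D|+\eta|P|)\log K .$$

*Proof.* Give weight $\omega=1$ to points of $D$ and $\omega=\eta$ to the other points of $P$. The total weight $\Omega$ is at most $|D|+\eta|P|$. Let $X=(X_1,\dots,X_L)$ have distribution $\omega/\Omega$, and write $X_{-l}$ for all coordinates but the $l$th. Conditioning cannot increase entropy, so

$$\sum_lH(X_l\mid X_{-l})\le\sum_lH(X_l\mid X_1,\dots,X_{l-1})=H(X)\le\log K. \tag{A1}$$

Fix $l$, and divide $P$ into fibers $\Phi$ on which all coordinates but the $l$th are constant. Then

$$\Omega\,H(X_l\mid X_{-l})=\sum_\Phi\sum_{y\in\Phi}\omega(y)\log\frac{\omega(\Phi)}{\omega(y)},$$

and every term is nonnegative.

If a fiber contains two or more points of $D$, each of them contributes at least $1\ge\eta\log(1/\eta)$. If it contains exactly one, it also contains a point outside $D$, and that point contributes at least $\eta\log(1/\eta)$. The right side is therefore at least $|D|\,\eta\log(1/\eta)$. Summing over $l$ and using (A1) completes the proof. Q.E.D.
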